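# Auxiliary Protocols: A Minimax Dichotomy for Learning Shared Operations from Terminal Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-driving laboratory that wants to predict a protocol usually runs that protocol. When protocols share operations, the laboratory can also compose the operations into auxiliary protocols, which are run only for the information they give. We ask when auxiliary protocols improve the rate of learning. We work in the operation-level model of Ozaki et al. (2026), with scalar states, noisy terminal measurements, and unknown $\beta$-Hölder operations with at most $d$ inputs. The answer depends on the gain of a state, which is the supremum of the factors by which compositions of operations magnify a small change of that state. Under a nondegeneracy condition, we prove that the local minimax error after $n$ experiments has one of exactly two orders. If some state has finite gain, the order is $n^{-\beta/(2\beta+d)}$, however large the protocols are. If every state has infinite gain, the order is $n^{-\beta/\max\{d,\,2\beta+1\}}$, and protocols with $O(\log n)$ nodes attain it. In the second case, every policy that runs only the target protocols is polynomially suboptimal, even if it observes all intermediate outputs with noise.

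## 1 Introduction

Ozaki et al. (2026) model an experimental protocol as a typed directed acyclic graph (DAG) of operations. Each operation type has one unknown module, which all protocols share, and only the terminal output is measured. They prove that a correctly specified posterior mean converges to the target responses when integrated variance reduction (IVR) selects the observations. Their policies select every new observation from the target protocols.

Sharing gives the laboratory another option. It can append further operations to a sample before measuring it. The noise enters only at the terminal node, so operations that magnify differences between samples can reduce its effect. However, the appended operations are themselves unknown. A long protocol could therefore add more uncertainty than it removes.

In this work, we determine when this option helps and by how much. Running the targets requires order $\epsilon^{-2}\cdot\epsilon^{-d/\beta}$ experiments for accuracy $\epsilon$. The first factor pays for the noise, and the second pays for the dimension. We show that either no protocol improves this order, or the optimal order is

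$$\epsilon^{-2-1/\beta}+\epsilon^{-d/\beta}.$$

The first term calibrates the one-dimensional measuring instrument. The second term is the cost of learning the operations without noise. For $\beta=2$ and $d=5$, the number of experiments falls from $\epsilon^{-4.5}$ to $\epsilon^{-2.5}$.

We make three contributions:

1. We give a policy that builds amplifiers from the unknown operations. It attains the fast rate, without logarithmic factors, when every state has infinite gain.
2. We prove the converse. One state of finite gain forces the classical rate for all adaptive policies and for DAGs of any size.
3. We show that the fast rate requires protocols with order $\log n$ nodes. Noisy observations of intermediate outputs cannot replace these nodes.

## 2 Related Work

**Active regression and composed functions.** The minimax rate of $\beta$-Hölder regression in dimension $d$ is $n^{-\beta/(2\beta+d)}$ (Stone, 1982). Adaptive selection of inputs does not improve it (Castro et al., 2005). Composition structure can lower the effective dimension (Schmidt-Hieber, 2020), and function networks use observations of intermediate outputs (Astudillo & Frazier, 2021). These studies fix the composition. We let the policy choose it.

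**Regression with comparisons.** The closest statistical result is that of Xu et al. (2020). For Hölder exponent $s\le1$, they show that $m$ noisy labels and a ranking of $n$ points give mean squared error $m^{-2/3}+n^{-2s/d}$, up to logarithmic factors. Our fast rate has the same two-part form. Their comparisons come from an oracle. We construct comparisons from the unknown system and characterize when the resulting rate is attainable.

**Amplification before measurement.** Magnifying a residual before a noisy observation is the idea of feedback coding (Schalkwijk & Kailath, 1966). Instability is known to help parametric system identification (Simchowitz et al., 2018; Sarkar & Rakhlin, 2019). Gate set tomography repeats unknown gates to magnify parameter errors (Nielsen et al., 2021). Kura & Ueda (2020) use entanglement to improve the exponent for a one-dimensional phase function from $\beta/(2\beta+1)$ to $\beta/(\beta+1)$. We borrow their schedule of more repetitions at coarser scales. In these works, the amplifying mechanism is known or belongs to a parametric family. In ours, the amplifier and the instrument are both nonparametric.

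## 3 Problem Setting

A state is a number in $[0,1]$. There are three kinds of operation types.

- The dispensing type $\mathsf A$ receives an external input $s\in[0,1]$ and outputs the state $s$.
- Each processing type $\tau$ in a finite set $\mathcal T$ has a module $h_\tau:[0,1]^{d_\tau}\to[0,1]$. Each of its inputs is designated either as a state input, supplied by an earlier node, or as an external input.
- The measurement type $\mathsf O$ has one state input and a module $h_{\mathsf O}:[0,1]\to\mathbb R$.

The identity dispenser is a normalization. An unknown dispenser that is a $C^\beta$ diffeomorphism onto the state interval can be absorbed into the other modules, as in Remark 4.1 of Ozaki et al. (2026).

A protocol $p$ is a finite DAG whose terminal node, and no other node, has type $\mathsf O$. One node may supply several state inputs. Requiring distinct parents instead changes protocol sizes only by a constant factor, because nodes can be duplicated. Let $f^h_p(x)$ be the terminal output under the modules $h$ and the external inputs $x$.

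An experiment is a pair $(p,x)$. A policy selects each experiment from the earlier data and observes

$$y_t=f^h_{p_t}(x_t)+\varepsilon_t,$$

where the $\varepsilon_t$ are independent $\mathcal N(0,\xi^2)$ variables and $\xi>0$. The policy may select any protocol.

Fix $\beta>1$ and let $\ell:=\lceil\beta\rceil-1$. The norm $\|\cdot\|_{C^\beta}$ is the maximum of the uniform norms of the partial derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Fix a tuple $h^\circ$ whose modules have norm less than $R$. Let $\mathcal H_\rho$ be the set of tuples whose modules have norm at most $R$ and lie within $\rho$ of those of $h^\circ$ in $C^1$.

Let $d:=\max_\tau d_\tau$. We assume that $d\ge2$ and that some type $\mathsf M$ with $d_{\mathsf M}=d$ has a state input $u$. We write $v\in[0,1]^{d-1}$ for its other inputs.

Let $\mathcal P_{\rm tgt}$ be a finite set of target protocols, each with a probability measure $\lambda_p$ on its inputs. For the lower bounds, we assume that one target applies $\mathsf M$ once to dispensed states and measures the result, with $\lambda_p$ uniform on $[0,1]^d$. Its response is

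$$F^h(u,v):=h_{\mathsf O}\bigl(h_{\mathsf M}(u,v)\bigr).$$

The local minimax root-mean-squared error is

$$\mathcal E_n:=\inf\ \sup_{h\in\mathcal H_\rho}\Bigl(\frac1{|\mathcal P_{\rm tgt}|}\sum_{p\in\mathcal P_{\rm tgt}}\mathbb E_h\int(\hat f_p-f^h_p)^2\,\mathrm d\lambda_p\Bigr)^{1/2}.$$

The infimum is over policies with at most $n$ experiments and over predictors $\hat f$.

## 4 Amplified Measurement

### 4.1 Contexts and Gain

A *context* $K$ is a protocol with its terminal node removed and its external inputs fixed, except that some dispensing nodes output a common variable $u$. It defines a map $K^h:[0,1]\to[0,1]$. The identity is a context, and a composition of contexts is a context. The *gain* of a state is

$$G(u):=\sup_K\bigl|(K^{h^\circ})'(u)\bigr|\in[1,\infty].$$

### 4.2 Learning by Comparison

Suppose that an unknown state lies in a short interval $J$. An *amplifier* for $J$ is a context that stretches $J$ to constant length with bounded distortion. The policy passes the unknown state and several dispensed reference states through the same amplifier. It then selects the reference whose measurements match best. This comparison does not require an estimate of the amplifier's response.

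When all gains are infinite, the policy has three stages. First, it builds amplifiers for intervals at all scales down to $\epsilon$. Second, it estimates the processing modules from coarse to fine grids. Each coarse estimate supplies the intervals for the next grid. Third, it estimates $h_{\mathsf O}$ by one-dimensional regression.

## 5 Theoretical Analysis

Call a setting $v$ *fresh* if none of its state coordinates lies in the range of a processing module of $h^\circ$. If $u$ is the only state input of $\mathsf M$, every setting is fresh. Fresh settings also exist whenever the processing modules take values in $(0,1)$. Write $F:=F^{h^\circ}$.

**Assumption 5.1 (Nondegeneracy).**

(i) For all $u\ne u'$, there is a $v$ with $F(u,v)\ne F(u',v)$.

(ii) For every $u$, there is a fresh $v$ with $\partial_uF(u,v)\ne0$ and $\nabla_vF(u,v)\ne0$.

This assumption does not require any module to be monotone. Suppose, for example, that the modules are real analytic, $h^\circ_{\mathsf O}$ is nonconstant, and fresh settings exist. Then (ii) fails only if $h^\circ_{\mathsf M}(u,\cdot)$ is constant or $\partial_uh^\circ_{\mathsf M}(u,\cdot)\equiv0$ for some $u$.

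**Theorem 5.2 (Gain Dichotomy).** *Under Assumption 5.1, the following hold for every sufficiently small fixed $\rho>0$.*

*(a) If $G(u)=\infty$ for every $u\in[0,1]$, then*

$$\mathcal E_n\asymp n^{-\beta/\max\{d,\,2\beta+1\}}.$$

*Protocols with $O(\log n)$ nodes attain this rate.*

*(b) If $G(u)<\infty$ for some $u\in[0,1]$, then*

$$\mathcal E_n\asymp n^{-\beta/(2\beta+d)}.$$

*Protocols of bounded size attain this rate.*

**Proposition 5.3 (Short Protocols).** *Under Assumption 5.1, suppose that a policy runs only protocols with at most $L$ nodes. Then its worst-case error over $\mathcal H_\rho$ is at least $c\,(C^Ln)^{-\beta/(2\beta+d)}$, where $c$ and $C$ do not depend on $n$ or $L$. This holds even if the policy observes every node with independent $\mathcal N(0,\xi^2)$ noise.*

In case (a), every policy restricted to the targets, including IVR, is therefore polynomially suboptimal in the worst case. Moreover, the fast rate requires $L\ge c\log n$.

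**Corollary 5.4 (Optimization).** *In case (a), the processing modules can be estimated with expected uniform error $O\bigl((n^{-1}\log^2n)^{\beta/d}\bigr)$. If $h_{\mathsf O}$ is increasing, a maximizer of each target can be found with expected suboptimality of the same order.*

This rate is faster than $n^{-1/2}$ when $d<2\beta$.

**Proof outline.** The upper bound in (a) has three steps. First, compactness gives finitely many contexts such that each state is expanded by one of them (Lemma A.1). Second, coarse measurements show which context to append next, which yields the amplifiers (Lemma B.2). Third, each grid value then costs a bounded number of experiments on average (Lemma B.3).

The main difficulty is the lower bound in (b). Finite gain bounds the effect of one use of a perturbed module, but a protocol can use that module arbitrarily often. We perturb $\mathsf M$ by a small feedback from $u$ into $v$. Every run of the perturbed system is then also a run of $h^\circ$ with other external inputs. The feedback makes the effects of successive uses decay geometrically, and finite gain bounds the total effect of parallel uses (Lemma C.3).

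**Remark 5.5.** The policy uses $h^\circ$ only through the finite sets and constants in Lemma A.1. The upper bounds hold at every target input, so they hold for all measures $\lambda_p$.

## 6 Examples

In each example, $h^\circ_{\mathsf O}(u)=u$, and $\mathsf M$ is the only processing type. Assumption 5.1 can be checked directly.

**A sharp threshold.** Let $\bar x$ be the mean of $d-1$ external inputs, and let

$$h^\circ_{\mathsf M}=\tfrac12+\tfrac13\sin\bigl(\omega(u-\bar x)\bigr),\qquad 0<\omega<2\pi.$$

For $\omega\le3$, no context has slope above $1$ in absolute value, so case (b) holds. For $\omega>3$, setting $\bar x$ equal to the current state multiplies the slope by $\omega/3$ at every step, so case (a) holds. The minimax exponent jumps at $\omega=3$.

**An unstable operation is not sufficient.** Let

$$h^\circ_{\mathsf M}=\tfrac12+\tfrac13\tanh\bigl(\omega(u-\tfrac12)\bigr)+\tfrac1{20}(x-\tfrac12),\qquad\omega\ge10.$$

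At $x=1/2$, the fixed point $u=1/2$ has slope $\omega/3$, which can be arbitrarily large. However, every setting of $x$ maps $[3/4,1]$ into itself and contracts it. Hence $G(1)=1$, and case (b) holds.

**An unstable operation is not necessary.** Let $\mathsf M$ merge two states by

$$h^\circ_{\mathsf M}=\tfrac12+\tfrac13\sin(2u+2u'-4x).$$

For every $x$, this map is a strict Euclidean contraction of $(u,u')$. Supplying the same state to both inputs and setting $x$ equal to that state gives slope $4/3$. Hence case (a) holds, although no protocol that passes the state along a single path magnifies it.

## 7 Conclusion

We determine the local minimax rate for predicting target protocols when the laboratory may compose its operations freely. Under nondegeneracy, auxiliary protocols improve the rate exactly when every state has infinite gain. In that case, the error is that of one-dimensional noisy regression or of $d$-dimensional noiseless interpolation, whichever is larger.

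The result has limits. As in Ozaki et al. (2026), the operations are deterministic and the external inputs are exact. Noise inside an operation would be magnified together with the signal. We also assume scalar states and a dispenser that covers them. Finally, we do not know whether IVR attains the fast rate when all protocols are candidates.

## Overview of the Appendix

Appendix A fixes the notation and the finite objects used by the policy. Appendix B proves the upper bounds and Corollary 5.4. Appendix C proves the lower bounds and Proposition 5.3.

## A Notation and Setup

Constants may depend on $h^\circ,\rho,R,\beta,\xi$, and the targets. They never depend on $n$, $\epsilon$, the true tuple $h$, or the experiment. Let $\alpha:=\min\{1,\beta-1\}$. We write $K$ for $K^h$ when $h$ is clear.

**Lemma A.1.** *There are $\rho_0,c_0>0$ and a finite set $V\subset[0,1]^{d-1}$ such that, for every $h\in\mathcal H_{\rho_0}$, the map $\Phi(u):=(F^h(u,v))_{v\in V}$ satisfies*

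$$c_0|u-u'|\le\|\Phi(u)-\Phi(u')\|_\infty\le R^2|u-u'|.\tag{S1}$$

*If $G\equiv\infty$, we can also choose a finite set $\mathcal K$ of contexts and a constant $B$ such that, for all $h\in\mathcal H_{\rho_0}$ and all $u,u'$,*

$$\max_{K\in\mathcal K}|K'(u)|\ge8,\qquad\max_{K\in\mathcal K}|K'(u)-K'(u')|\le B|u-u'|^\alpha.\tag{S2}$$

*Proof.* For each $v$, the divided difference $\int_0^1\partial_uF(u'+s(u-u'),v)\,\mathrm ds$ is continuous in $(u,u')\in[0,1]^2$. At each point of the square, it is nonzero for some $v$. Assumption 5.1(i) gives this off the diagonal, and (ii) gives it on the diagonal. Compactness yields $V$ and the lower bound in (S1) for $h^\circ$, with a constant that we call $2c_0$.

If $G\equiv\infty$, the open sets $\{u:|(K^{h^\circ})'(u)|>9\}$ cover $[0,1]$. A finite subcover gives $\mathcal K$.

Each fixed composition of modules depends continuously on $h$ in $C^1$. Both lower bounds therefore hold on some $\mathcal H_{\rho_0}$. The upper bounds follow from the chain rule. ∎

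## B Proof of the Upper Bounds

Fix $\rho\le\rho_0$ and $h\in\mathcal H_\rho$. A *preparation* is an experiment with its terminal node removed.

**Lemma B.1 (Reading a state).** *Fix $D\ge1$. Let $J\subseteq[0,1]$ be a closed interval, and let $\eta\ge|J|/D$, $r\ge1$, and $g>0$. Suppose that a context $K$ satisfies $g\le|K'|\le Dg$ on $J$ and that a given preparation outputs an unknown state $u\in J$. Then $C_D\,r\,(1+(g\eta)^{-2})$ experiments give $\hat u\in J$ with $\mathbb P(|\hat u-u|>\eta)\le e^{-r}$.*

*Proof.* Choose a grid in $J$ such that every point of $J$ is within $c_0\eta/(4R^2D)$ of a grid point. Its size is bounded in terms of $D$. Each coordinate of $\Phi(K(u))$ is the response of an experiment. The same holds for $\Phi(K(s))$ at each grid point $s$, because $s$ can be dispensed.

Estimate each of these coordinates by averaging repeated measurements. By the Gaussian tail bound, the stated budget makes all errors at most $c_0g\eta/8$ with probability at least $1-e^{-r}$. Let $\hat u$ be the grid point whose estimated vector is closest to that of $u$.

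By (S1), the grid point nearest to $u$ has a true vector within $c_0g\eta/4$ of $\Phi(K(u))$. On the event above, we therefore have

$$c_0g|\hat u-u|\le\|\Phi(K(\hat u))-\Phi(K(u))\|_\infty\le\frac{c_0g\eta}4+4\cdot\frac{c_0g\eta}8.$$

Hence $|\hat u-u|\le\eta$. ∎

This procedure respects its budget even when the hypotheses on $K$ and $u$ fail.

**Lemma B.2 (Building an amplifier).** *Suppose that $G\equiv\infty$. There are constants $\delta,D_0>0$ with the following property. Given a closed interval $J\subseteq[0,1]$ of positive length and $r\ge1$, put $k_J:=1+\log(1/|J|)$. Then $O(rk_J)$ experiments, each with $O(k_J)$ nodes, give a context $K$ with $O(k_J)$ nodes. With probability at least $1-Ck_Je^{-r}$,*

$$\frac{\delta}{D_0|J|}\le|K'|\le\frac{D_0}{|J|}\quad\text{on }J.\tag{S3}$$

*Proof.* Choose $\delta\le1/4$ such that $1/\delta$ is an integer and $B(4\delta)^\alpha\le1$. Lemma B.1 with the identity context on $[0,1]$ reads any prepared state to accuracy $\delta/2$ with $O(r)$ experiments. We make $O(k_J)$ such readings and work on the event that all are accurate.

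We first choose an expanding context for each cell $[i\delta,(i+1)\delta]$. Read the images of both endpoints under every $K\in\mathcal K$. Let $K_i$ maximize the distance between the two readings. By (S2), some context has $|K'|\ge7$ throughout the cell. The true distance for $K_i$ is therefore at least $5\delta$. By the mean value theorem and (S2),

$$|K_i'|\ge4\quad\text{at all states within }3\delta\text{ of the cell}.$$

We next compose these contexts. Start with $K^{(0)}$ equal to the identity, and write $J_j:=K^{(j)}(J)$. At step $j$, read the images of the two endpoints of $J$. Stop if the readings differ by at least $2\delta$, or if $j=\lfloor\log_4(1/|J|)\rfloor$. Otherwise, take a cell $i$ that contains the first reading, and set $K^{(j+1)}:=K_i\circ K^{(j)}$.

By induction, $K^{(j)}$ is monotone on $J$, so the states being read are the endpoints of $J_j$. If the procedure continues, $J_j$ lies within $3\delta$ of cell $i$. Hence $K^{(j+1)}$ is monotone on $J$ and $|J_{j+1}|\ge4|J_j|$. Either stopping rule gives $\delta\le|J_m|\le1$ at the final step $m$.

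The remaining step is the standard bounded distortion argument (de Melo & van Strien, 1993). We have $|J_j|\le4^{j-m}$. By the chain rule and (S2), the oscillation of $\log|(K^{(m)})'|$ on $J$ is at most

$$\frac B4\sum_{j<m}|J_j|^\alpha\le\frac{B}{4(4^\alpha-1)}=:\log D_0.$$

The mean of $|(K^{(m)})'|$ on $J$ is $|J_m|/|J|$. These two facts give (S3). ∎

The next lemma uses the observation behind the entropy bounds of Kolmogorov & Tikhomirov (1959). Given a coarser approximation, each new grid value of a smooth function carries a bounded number of bits.

**Lemma B.3 (Estimating a module).** *Let $\epsilon=2^{-m\beta}$ for an integer $m\ge1$, and let $\tau\in\mathcal T$. An estimator with*

$$\sup_z\mathbb E\bigl(\hat h_\tau(z)-h_\tau(z)\bigr)^2\le C\epsilon^2\tag{S4}$$

*can be obtained from $O(\epsilon^{-2-d/\beta})$ experiments of bounded size. Moreover, there is a fixed family of $O(1/\epsilon)$ intervals, each of length at least $\epsilon$, with the following property. Given a context satisfying (S3) for each interval, $O(\epsilon^{-d/\beta})$ experiments suffice for (S4).*

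*Proof.* Put $\eta_k:=2^{-k\beta}$. On each dyadic cube of side $2^{-k}$, use tensor polynomial interpolation of degree $\ell$ at $(\ell+1)^{d_\tau}$ equally spaced points. Let $\Lambda$ be the uniform operator norm of this interpolation, which does not depend on $k$. By Taylor's theorem, there is $C_1\ge1$ such that data within $\eta_k$ of $h_\tau$ give an interpolant within $C_1\eta_k$ of $h_\tau$ on the cube. Put $W:=2^\beta C_1$.

For $0\le k\le m$, choose $O(1/\eta_k)$ intervals in $[0,1]$ of length $\min\{1,4W\eta_k\}$, such that every subinterval of $[0,1]$ of length at most $2W\eta_k$ lies in one of them. These intervals form the stated family.

We define a polynomial $P_Q$ for each dyadic cube $Q$ of level $k=0,\dots,m$. Let $P$ be the polynomial of the parent cube, with $P=0$ at level $0$. At each interpolation point $z$ of $Q$, proceed as follows.

1. Put $S:=[P(z)-W\eta_k,\,P(z)+W\eta_k]$. Select an interval $J$ of level $k$ that contains $S\cap[0,1]$.
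2. Read $h_\tau(z)$ by Lemma B.1 on $J$, with $\eta=\eta_k$ and $r=r_k:=1+(2\beta+1)(m-k)$. Use the amplifier for $J$ if one is given, and the identity otherwise.
3. Project the reading onto $S$.

Let $P_Q$ interpolate the projected readings. Interpolation reproduces $P$, so we always have

$$|P_Q-P|\le\Lambda W\eta_k\quad\text{on }Q.\tag{S5}$$

The estimator $\hat h_\tau$ equals $P_Q$ on each cube of level $m$.

Fix a point and consider the chain of cubes that contain it. Call a reading at level $k$ accurate if its error is at most $\eta_k$. Suppose that all readings in this chain before level $k$ are accurate. Then $|P-h_\tau|\le W\eta_k$ on the cube of level $k$. The true values lie in the sets $S$, so Lemma B.1 applies, and the projection does not increase the errors.

The first inaccurate reading therefore occurs at level $k$ with probability at most $(\ell+1)^de^{-r_k}$. In that event, (S5) bounds the final error by $W\eta_k+\Lambda W\sum_{j\ge k}\eta_j\le C\eta_k$. If all readings are accurate, the error is at most $C_1\epsilon$. Thus the mean squared error is at most

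$$C_1^2\epsilon^2+C\sum_{k=0}^me^{-r_k}\eta_k^2\le C_1^2\epsilon^2+C\epsilon^2\sum_{k=0}^me^{-(m-k)}=O(\epsilon^2).$$

With amplifiers, (S3) gives $g\eta_k\ge\delta/(4WD_0)$ in Lemma B.1. The total cost is then $O(\sum_k2^{kd}r_k)=O(2^{md})=O(\epsilon^{-d/\beta})$. With the identity, each reading costs at most a further factor $O(\epsilon^{-2})$. ∎

**Proof of the upper bounds in Theorem 5.2.** To estimate $h_{\mathsf O}$, divide $[0,1]$ into $2^m$ intervals with $\ell+1$ interpolation points each. Dispense and measure each point $\lceil\epsilon^{-2}\rceil$ times, and interpolate the averages. This gives (S4) for $h_{\mathsf O}$ with $O(\epsilon^{-2-1/\beta})$ experiments.

In case (a), apply Lemma B.2 to every interval in Lemma B.3, with $r=C\log(1/\epsilon)$. This costs $O(\epsilon^{-1}\log^2(1/\epsilon))$ experiments. For large $C$, all contexts satisfy (S3) with probability at least $1-\epsilon^2$. Condition on a successful outcome of this stage. Case (b) omits this stage.

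For each processing or measurement node of each target, compute an independent estimate of its module. Clip the estimates to $[0,1]$ for processing nodes and to $[-R,R]$ for measurement nodes. Compose them along the target DAG.

Fix a target input. Let $e_w$ be the root-mean-squared error of the estimated output of node $w$. The module estimate at $w$ is independent of the estimated inputs of $w$. Hence (S4) and the Lipschitz bound give

$$e_w\le C\epsilon+R\sum_{w'}e_{w'},$$

where the sum runs over the nodes supplying the state inputs of $w$. Induction gives terminal error $O(\epsilon)$. Failure of the amplifier stage adds at most $4R^2\epsilon^2$ to the mean squared error.

The total cost is $O(\epsilon^{-d/\beta}+\epsilon^{-2-1/\beta})$ in case (a), and $O(\epsilon^{-2-d/\beta})$ in case (b). Take the largest $m$ that the budget $n$ allows. In case (a), every protocol has $O(\log(1/\epsilon))=O(\log n)$ nodes. ∎

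**Proof of Corollary 5.4.** Run the procedure of Lemma B.3 with $r=C\log(1/\epsilon)$ at every level, and build a new amplifier for each reading. There are $O(\epsilon^{-d/\beta})$ readings, each costing $O(\log^2(1/\epsilon))$ experiments. With probability at least $1-\epsilon$, all amplifiers and readings succeed. The clipped module estimates then have uniform error $O(\epsilon)$. This proves the first claim.

Composing these estimates gives the input of a target's terminal node with uniform error $O(\epsilon)$. Select an $\epsilon$-maximizer of this estimate. Since $h_{\mathsf O}$ is increasing and Lipschitz, its suboptimality is $O(\epsilon)$. ∎

## C Proof of the Lower Bounds

We use the standard family of bump functions (Tsybakov, 2009, Chapter 2). Fix a box in $\mathbb R^k$ and $\zeta>0$. For every small $\epsilon$, there is a family of at least $\exp(c\epsilon^{-k/\beta})$ smooth functions supported in the box, with

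$$\|b\|_\infty\le\epsilon,\qquad\|b\|_{C^\beta}\le\zeta,\qquad\|b-b'\|_{L^2}\ge c\epsilon\quad(b\ne b').\tag{S6}$$

These functions are sums of disjoint bumps of width $\epsilon^{1/\beta}$, selected by a Varshamov–Gilbert code.

**Lemma C.1.** *Consider at least $e^H$ tuples in $\mathcal H_\rho$ whose responses $F^h$ are pairwise at least $c\epsilon$ apart in $L^2$. Suppose that, in every permitted experiment, the mean observation of each tuple is within Euclidean distance $\Delta$ of that of one fixed reference tuple. If $H\ge4\log2$ and $n\Delta^2\le\xi^2H/2$, every policy has worst-case error at least $c'\epsilon$.*

*Proof.* By the chain rule, the Kullback–Leibler divergence from the law of the data under any member to that under the reference is at most $n\Delta^2/(2\xi^2)\le H/4$. This also holds for adaptive and randomized policies. The mutual information between a uniformly chosen member and the data is therefore at most $H/4$. By Fano's inequality, every test errs with probability at least $1/2$. Apply this to the test that selects the response nearest to the predictor. ∎

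**The perturbed modules.** Write $M:=h^\circ_{\mathsf M}$. In case (b), choose $u_0$ with $G(u_0)<\infty$. Otherwise choose any $u_0$. Take $v_0$ from Assumption 5.1(ii). The conditions there are open, so we may take $v_0\in(0,1)^{d-1}$. Number the coordinates so that $\partial_1F(u_0,v_0)\ne0$, where $\partial_1:=\partial/\partial v_1$. Let $\mathbf e_1$ be the corresponding unit vector.

Choose $a_0,c_1>0$ such that $\partial_uM(u_0,v_0+a\mathbf e_1)$ has constant sign and modulus at least $c_1$ for $|a|\le a_0$. The interval

$$I:=\{M(u_0,v_0+a\mathbf e_1):|a|\le a_0\}$$

is a neighborhood of $M(u_0,v_0)$. Choose a closed box $N=N_u\times N_v$ that is a neighborhood of $(u_0,v_0)$ in $[0,1]^d$ and has the following properties:

- Every $v\in N_v$ is fresh.
- $M(N)\subseteq I$.
- $\partial_uF$ and $\partial_1F$ do not vanish on $N$.

On $N$, write $\partial_1M/\partial_uM=\sigma\mu$, where $\sigma\in\{-1,1\}$ is constant and $\mu$ is positive and continuous.

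Choose a closed box $Q=Q_u\times Q_v$ in the interior of $N$. Let $\chi$ be smooth and $[0,1]$-valued, equal to $1$ on $Q_v$, and supported in the interior of $N_v$. Let $\Psi$ be smooth, with $0\le\Psi'\le1$, $\Psi'=1$ on $Q_u$, and $\Psi'=0$ outside $N_u$. For $\theta>0$ and $b$ supported in $Q$, define

$$\tilde v:=v+\bigl(b(u,v)-\sigma\theta\chi(v)\Psi(u)\bigr)\mathbf e_1,\qquad M_b(u,v):=M(u,\tilde v).$$

Let $h[b]$ be $h^\circ$ with $M$ replaced by $M_b$.

**Lemma C.2.** *For sufficiently small $\theta$, there is $q_0<1$ such that the following hold for all $b,b'$ supported in $Q$ with $C^\beta$ norm at most $\theta/2$.*

*(i) $h[b]\in\mathcal H_\rho$, and the range of $M_b$ lies in the range of $M$.*

*(ii) $\|F^{h[b]}-F^{h[b']}\|_{L^2}\ge c\|b-b'\|_{L^2}$.*

*(iii) $\partial_uM_b(u,v)=q(u,v)\,\partial_uM(u,\tilde v)$, where $0\le q\le1$ everywhere and $q\le q_0$ on $Q$.*

*Proof.* For small $\theta$, we have $\tilde v\in N_v$ when $v\in\operatorname{supp}\chi$, and $\tilde v=v$ otherwise. The map $(u,v)\mapsto(u,\tilde v)$ differs from the identity by $O(\theta)$ in $C^\beta$. The chain rule gives $\|M_b\|_{C^\beta}\le(1+C\theta)\|M\|_{C^\beta}$, which is at most $R$ for small $\theta$. Uniform continuity of $\nabla M$ gives $\|M_b-M\|_{C^1}\le\rho$ for small $\theta$. This proves (i).

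On the box $N$, $|\partial_1F|$ is bounded below. The mean value theorem gives $|F^{h[b]}-F^{h[b']}|\ge c|b-b'|$ on $Q$, which proves (ii).

Outside $N_u\times\operatorname{supp}\chi$, we have $\partial_u\tilde v=0$, so we can take $q=1$. Inside this set, $(u,\tilde v)\in N$, and the chain rule gives

$$q=1-\mu(u,\tilde v)\bigl(\theta\chi\Psi'-\sigma\partial_ub\bigr).$$

The bracket lies in $[0,\theta]$ outside $Q$ and in $[\theta/2,3\theta/2]$ on $Q$. Hence (iii) holds for small $\theta$, with $q_0:=1-\tfrac\theta2\min_N\mu$. ∎

We now fix such a $\theta$.

**Lemma C.3 (Sensitivity of arbitrary protocols).** *If $G(u_0)<\infty$, then every experiment $(p,x)$ and every $b$ as in Lemma C.2 satisfy*

$$\bigl|f_p^{h[b]}(x)-f_p^{h[0]}(x)\bigr|\le\frac{2R^2G(u_0)}{c_1(1-q_0)}\,\|b\|_\infty.$$

*Proof.* Unfold the DAG into a tree rooted at the terminal node. This leaves its response unchanged. It suffices to bound the derivative of $f^{h[sb]}_p(x)$ at each $s\in[0,1]$. Fix $s$ and evaluate the tree under $h[sb]$.

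Call an $\mathsf M$ node *shifted* if its input has $v\in\operatorname{supp}\chi$. Call it *marked* if its input lies in $Q$. Every marked node is shifted. For a node $w$, let $\kappa_w$ be the derivative of the terminal output with respect to the output of $w$. It is the product of the partial derivatives along the path from $w$ to the root. Since $b$ vanishes outside $Q$ and $|\partial_1M|\le R$, the chain rule gives

$$\Bigl|\frac{\mathrm d}{\mathrm ds}f_p^{h[sb]}(x)\Bigr|\le R\,\|b\|_\infty\sum_{w\text{ marked}}|\kappa_w|.\tag{S7}$$

*Step 1: simulation under $h^\circ$.* At a shifted node, $v$ is fresh. By Lemma C.2(i), each coordinate of $v$ is therefore an external input or comes from a dispensing leaf. At every shifted node, reset $v$ to $\tilde v$ and replace $M_{sb}$ by $M$. At the other $\mathsf M$ nodes, $M_{sb}$ already agrees with $M$ near the input. We obtain an experiment for $h^\circ$ in which every processing node has the same output as before. Let $\kappa^\circ_w$ be the corresponding derivatives.

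*Step 2: successive uses.* Let $j(w)$ be the number of marked nodes strictly after $w$ on its path to the root. The path from a marked node enters every shifted node through the input $u$, because the other state inputs come from dispensing leaves. Lemma C.2(iii) gives

$$|\kappa_w|\le q_0^{\,j(w)}|\kappa^\circ_w|.\tag{S8}$$

*Step 3: parallel uses.* Fix $j$ and a sign. Let $\mathcal A$ be the set of marked nodes with $j(w)=j$ for which $\kappa^\circ_w$ has this sign. No node of $\mathcal A$ lies on the path from another node of $\mathcal A$ to the root. Their subtrees are therefore disjoint.

The output of each $w\in\mathcal A$ lies in $M(N)\subseteq I$. It thus equals $M(u_0,v_0+a_w\mathbf e_1)$ for some $|a_w|\le a_0$. In the experiment of Step 1, replace the subtree at each such $w$ by one $\mathsf M$ node with inputs $(u,v_0+a_w\mathbf e_1)$, where $u$ is a common variable. Removing the root gives a context $K$. At $u=u_0$, all remaining nodes keep their outputs. Hence

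$$(h^\circ_{\mathsf O}\circ K^{h^\circ})'(u_0)=\sum_{w\in\mathcal A}\kappa^\circ_w\,\partial_uM(u_0,v_0+a_w\mathbf e_1).$$

All terms on the right have the same sign, and the left side has modulus at most $RG(u_0)$. Thus $\sum_{w\in\mathcal A}|\kappa^\circ_w|\le RG(u_0)/c_1$.

Sum over both signs and over $j\ge0$, using (S8). This gives

$$\sum_{w\text{ marked}}|\kappa_w|\le\frac{2RG(u_0)}{c_1(1-q_0)}.$$

Substituting into (S7) and integrating over $s$ proves the claim. ∎

**Proof of the lower bounds in Theorem 5.2.** Take the family (S6) on $Q$ with $\zeta=\theta/2$. By Lemma C.2, the tuples $h[b]$ satisfy the separation condition of Lemma C.1, with $H\asymp\epsilon^{-d/\beta}$. We use $h[0]$ as the reference. In each application below, $\epsilon$ is a sufficiently small constant multiple of the stated rate.

In case (b), Lemma C.3 gives $\Delta=C\epsilon$ for all experiments. Lemma C.1 yields $\mathcal E_n\ge cn^{-\beta/(2\beta+d)}$.

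In case (a), all responses lie in $[-R,R]$, so we can take $\Delta=2R$. Lemma C.1 yields $\mathcal E_n\ge cn^{-\beta/d}$.

It remains to prove the bound for calibration. Since $\partial_1M(u_0,v_0)\ne0$, some interval $I'$ of positive length lies in the range of $v_1\mapsto M(u,v)$ for a set of values of the other inputs with positive measure. Since $|\partial_1M|\le R$, a change of variables gives $\|b\circ M\|_{L^2}\ge c\|b\|_{L^2}$ for every $b$ supported in $I'$.

Take the family (S6) on $I'$, and replace $h^\circ_{\mathsf O}$ by $h^\circ_{\mathsf O}+b$. For small $\zeta$, these tuples lie in $\mathcal H_\rho$. Every protocol contains exactly one measurement node, so $\Delta=\epsilon$ with reference $h^\circ$. Lemma C.1 with $H\asymp\epsilon^{-1/\beta}$ yields $\mathcal E_n\ge cn^{-\beta/(2\beta+1)}$. The last two bounds together prove the lower bound in (a). ∎

**Proof of Proposition 5.3.** Use the family $h[b]$ again. We have $\|M_b-M_0\|_\infty\le R\epsilon$, and all first partial derivatives of the modules are bounded by $R$. By induction over a protocol with at most $L$ nodes, every node output under $h[b]$ is within $R(1+dR)^L\epsilon$ of that under $h[0]$. The vector of all node outputs therefore satisfies $\Delta^2\le C^L\epsilon^2$. Lemma C.1 with $H\asymp\epsilon^{-d/\beta}$ and $\epsilon=c\,(C^Ln)^{-\beta/(2\beta+d)}$ proves the claim. ∎
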